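# EXPECTED LOSS OF HEDGING JUST BELOW THE SUPERREPLICATION PRICE IN CONSTRAINED MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the minimal expected discounted loss $V(x)$ of hedging a claim under convex portfolio constraints vanishes as the capital $x$ increases to the superreplication price $C(0)$. The interest rate and volatilities are constant, the return rates are bounded, and the claim is a European option on one stock satisfying a single-peak condition with exponent $p$. A call under a leverage limit greater than one has $p=2$, and a digital call has $p=1$. For a market with one stock we prove that, with $L=\log(1/\varepsilon)$,

$$-\log V(C(0)-\varepsilon)=\frac1{4p}\Big[L^2+3\cdot2^{-1/3}aL^{4/3}-(2p-1)L\log L\Big]+O(L),$$

where $-a$ is the first zero of the Airy function. This determines, up to a constant factor, the capital saved by accepting a small expected loss. With several stocks and $p\ge1$, the leading term is multiplied by an explicit geometric factor, provided that factor is finite. Both results persist under bounded uncertainty about the return rates.

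**Key words.** expected loss, superreplication, portfolio constraints, quantile hedging, Hermite polynomials

**AMS subject classifications.** Primary, 91G20; Secondary, 93E20, 60J65

## 1. Introduction

An agent who must deliver a claim $C$ at time $T$, and whose portfolio proportions are confined to a convex set $K$, needs the superreplication price $C(0)$ in order to hedge without risk (Cvitanić and Karatzas (1993)). Because this price is often too high, Cvitanić (2000) studied the minimal expected loss

$$V(x):=\inf E\big[e^{-rT}(C-X(T))^+\big],\qquad 0<x<C(0), \tag{1.1}$$

over admissible wealth processes starting from $x$. He proved existence of an optimal hedge by duality, and remarked that explicit examples are scarce. The motivation for (1.1) suggests a quantitative question: *how much of the superreplication price is saved by accepting a very small expected loss?*

Without constraints, the saving is about as small as the loss. With a deficit $\varepsilon$ the risk-neutral mean of the loss is at least $\varepsilon$, and for ordinary options $V(C(0)-\varepsilon)=\varepsilon^{1+o(1)}$. That case was solved explicitly by Cvitanić and Karatzas (1999) and Föllmer and Leukert (1999, 2000). Under constraints and with constant volatility, Broadie, Cvitanić, and Soner (1998) identified $C(0)$ as the unconstrained price of a larger, "face-lifted" payoff; see also Chassagneux, Elie, and Kharroubi (2015). For smaller capital there are dual and differential characterizations (Bouchard, Elie, and Touzi (2009), Leung, Song, and Yang (2013)) and error bounds for numerical schemes (Bénézet, Nefzaoui-Blanchard, and Pulido (2026)). Indifference prices are known to converge to $C(0)$ as risk aversion grows (Rouge and El Karoui (2000)). We know of no earlier result on the rate at which (1.1) vanishes at a face-lifted price.

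We take constant interest rate and volatilities, and bounded return rates. Let $C=g(S_1(T))$, and let $u$ be the limit on the proportion held in the first stock. We assume that $g(S)S^{-u}$ has a single peak, of order $p$; the precise condition is Assumption 2.1. When there is one stock, or when the other stocks offer no substitute for the first, Theorem 3.5 gives the expansion in the abstract. Equivalently, the least capital $x(\ell)$ that keeps the expected loss below $\ell$ satisfies

$$C(0)-x(\ell)\asymp\lambda^{1/2-p}\exp\Big(-2\lambda+\frac32a\lambda^{1/3}\Big),\qquad \lambda:=\sqrt{p\log(1/\ell)}, \tag{1.2}$$

as $\ell\downarrow0$, where $a=2.338\ldots$. The saving is eventually larger than every positive power of the loss. Volatility, return rates, maturity, strike, and the value of $u$ affect only the constants implicit in (1.2). The effect requires path dependence: face-lifting a modified European payoff gives at best a power law (Remark 3.7).

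Other stocks can reduce the loss without changing $C(0)$. For a call in a market of $d$ uncorrelated, equally volatile stocks, with total leverage at most $u>1$, Theorem 4.1 gives

$$-\log V(C(0)-\varepsilon)\sim\frac d8\log^2(1/\varepsilon).$$

We construct a hedge and a dual variable, and estimate both with the same likelihood ratio. The logarithmic time change we use, and the link between square-root boundaries and Hermite functions, go back to Breiman (1967); see also Uchiyama (1980). Airy corrections for Brownian motion near a curved boundary are familiar from Groeneboom (1989) and Ferrari and Spohn (2005).

Section 2 sets up the model, and section 3 proves the main theorem. Section 4 treats substitute stocks, and section 5 treats uncertain return rates.

## 2. The market model

There is a bank account with constant interest rate $r$, and there are $d$ stocks with prices

$$dS_i(t)=S_i(t)\Big[b_i(t)dt+\sum_{j=1}^d\sigma_{ij}dW^j(t)\Big],\qquad S_i(0)>0 .$$

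Here $W$ is a $d$-dimensional $P$-Brownian motion with augmented filtration $\{\mathcal F(t)\}$. The matrix $\sigma$ is constant and invertible, and $b(\cdot)$ is bounded and progressively measurable. We write $P_0$ for the risk-neutral measure and $W_0$ for its Brownian motion.

Let $K\subset\mathbb R^d$ be closed and convex, with $0\in K$. As in Cvitanić (2000), a strategy consists of a progressively measurable $K$-valued portfolio $\pi$ with $\int_0^T\|\pi\|^2dt<\infty$ and a nondecreasing consumption process $\kappa$. It is admissible if its wealth, given by

$$dX=rX\,dt+X\pi'\sigma\,dW_0-d\kappa,$$

stays nonnegative. The price $C(0)$ is the infimum of the capitals that allow $X(T)\ge C$ a.s. By scaling, $V$ is nonincreasing.

The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and the positive constants $c,c_1,c_2,\dots$ may depend on the market, $K$, and the claim. The value of $c$ may change from line to line.

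Let $C=g(S_1(T))$, with $g\ge0$ Borel. Denote by $\mathbf e_1$ the first unit vector, and put $\sigma_1:=\|\sigma'\mathbf e_1\|$.

*Assumption* 2.1. The interval $K_1:=\{z: z\mathbf e_1\in K\}$ has length $|K_1|\in(0,\infty]$ and a finite endpoint $u$. Put $\iota=1$ if $u$ is its right endpoint and $\iota=-1$ otherwise, and let $\bar\gamma:=\sigma_1|K_1|$. For some $p>0$ and some $S_*>0$ with $g(S_*)>0$, the function

$$h(w):=\frac{g(S)S^{-u}}{g(S_*)S_*^{-u}},\qquad S=S_*e^{-\iota\sigma_1w},$$

has the following properties.

(i) On $(-\infty,0]$, $h$ is positive and nondecreasing. If $\bar\gamma<\infty$, then $e^{-\bar\gamma w}h(w)$ is nonincreasing there.

(ii) $1-h(w)\gtrsim|w|^p\wedge1$ for all $w$, and $1-h(w)\lesssim|w|^p$ for $w\le0$.

Since $\bar\gamma\ge\sigma_1|u|$, direct calculation verifies the assumption in these cases:

| Payoff | Endpoint of $K_1$ | $S_*$ | $p$ |
|---|---|---|---|
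| $(S-q)^+$ | right, $u>1$ | $uq/(u-1)$ | 2 |
| $(q-S)^+$ | left, $u<0$ | $uq/(u-1)$ | 2 |
| $1_{\{S\ge q\}}$ | right, $u>0$ | $q$ | 1 |

We now change numéraire. Let $G$ be the wealth of the constant portfolio $u\mathbf e_1$, scaled so that $G(T)=g(S_*)(S_1(T)/S_*)^u$. Define $d\mathbb P:=e^{-rT}G(T)G(0)^{-1}dP_0$, with expectation $\mathbb E$. Then $\mathbb W(t):=W_0(t)-u\sigma'\mathbf e_1t$ is a $\mathbb P$-Brownian motion, and the *relative wealth* $R:=X/G$ satisfies

$$dR=R\gamma'd\mathbb W-G^{-1}d\kappa,\qquad \gamma(t)\in\Gamma:=\sigma'(K-u\mathbf e_1). \tag{2.1}$$

We call $R\gamma$ the *exposure*. With the unit vector $\mathbf e:=-\iota\sigma'\mathbf e_1/\sigma_1$, the convex set $\Gamma$ contains $z\mathbf e$ for every real $z\in[0,\bar\gamma]$.

Put $B(t):=B(0)+\mathbf e'\mathbb W(t)$, choosing the constant $B(0)$ so that $S_1(T)=S_*e^{-\iota\sigma_1B(T)}$. The loss is then

$$(C-X(T))^+=G(T)Y,\qquad Y:=\big(h(B(T))-R(T)\big)^+\in[0,1]. \tag{2.2}$$

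The other stocks enter through the number

$$\chi:=\sup_{\gamma\in\Gamma\setminus\{0\}}\frac{(-\mathbf e'\gamma)^+}{\|\gamma\|}\in[0,1]. \tag{2.3}$$

It is the highest correlation between a permitted change of the portfolio $u\mathbf e_1$ and the forbidden change $\iota\mathbf e_1$, or zero if none is positive. We have $\chi=0$ if $d=1$, if the other stocks cannot be traded, or if they are uncorrelated with the first and $K$ is a rectangle.

The next observation is that of Broadie, Cvitanić, and Soner (1998). Suppose that $\phi:\mathbb R\to(0,1]$ satisfies the monotonicity conditions in (i) on the whole line. Gaussian convolution preserves these conditions. Hence, for fixed $t_0\le T$,

$$R(t)=\mathbb E[\phi(B(t_0))\mid\mathcal F(t)],\qquad t\le t_0, \tag{2.4}$$

is an admissible relative wealth. Define

$$f(w):=1-h(w\wedge0),\qquad m(\tau,w):=\int f(w+\sqrt\tau z)\varphi(z)dz,\qquad \psi:=-\partial_wm,$$

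where $\varphi$ is the standard normal density, and let $M(t):=m(T-t,B(t))$. Then $dM=-\psi\,dB$ and $0\le\psi\le\bar\gamma$. By (2.4), $1-M$ is admissible, and it superreplicates the claim from the capital

$$x_0:=G(0)(1-M(0)).$$

LEMMA 2.2. *For $0<\tau\le T$ and $y\ge1$, at the point $(\tau,\sqrt\tau y)$ we have*

$$m\gtrsim\tau^{p/2}y^{-p-1}e^{-y^2/2},\qquad ym\le\sqrt\tau\,\psi\lesssim\tau^{p/2}y^{-p}e^{-y^2/2}.$$

*Proof.* We have

$$m=\int_0^\infty f(-\sqrt\tau z)\varphi(y+z)dz,\qquad \sqrt\tau\,\psi=\int_0^\infty f(-\sqrt\tau z)(y+z)\varphi(y+z)dz .$$

This gives $ym\le\sqrt\tau\psi$. The other bounds follow from Assumption 2.1(ii). For the lower bound restrict to $z\le1/y$, and for the upper bound use $\varphi(y+z)\le\varphi(y)e^{-yz}$. □

LEMMA 2.3. *Let $\Phi=1$ or $\Phi=e^{-rT}G(T)$. For every $\mathcal F(T)$-measurable $Y\in[0,1]$ and every $N\ge2$,*

$$E[\Phi Y]\le e^{cN}(\mathbb EY)^{1-1/N},\qquad \mathbb EY\le e^{cN}(E[\Phi Y])^{1-1/N}.$$

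*The constant depends on $b(\cdot)$ only through its bound.*

*Proof.* The logarithm of $\Psi:=\Phi\,dP/d\mathbb P$ is a $\mathbb W$-integral with bounded integrand, plus a bounded term. Thus $\mathbb E\Psi^j\le e^{c(1+j^2)}$ for all real $j$. Hölder's inequality and $Y\le1$ give

$$\mathbb E[\Psi Y]\le(\mathbb E\Psi^N)^{1/N}(\mathbb EY)^{1-1/N},\qquad \mathbb EY\le(\mathbb E\Psi^{1-N})^{1/N}(\mathbb E[\Psi Y])^{1-1/N}.\quad\square$$

## 3. The problem and its dual near the superreplication price

The following heuristic motivates the constructions. Write $\tau=T-t=e^{-s}$ and $y=B/\sqrt\tau$. The superreplicating portfolio leaves a margin of roughly $\tau^{p/2}e^{-y^2/2}$ with which to recover a deficit. A deficit $e^{-L}$ therefore survives only while $y^2\ge2L-ps$. A loss also requires $B(T)$ to be near zero, so the most likely losing path follows this boundary. Keeping $y$ near a high level $\beta$ costs about $\beta^2/8$ in log-probability per unit of $s$, which adds up to $L^2/(4p)$.

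To make this precise, let $\mathrm{He}_n$ be the monic Hermite polynomials for the weight $\varphi$. They satisfy $\mathrm{He}_n'=n\mathrm{He}_{n-1}$ and $\mathrm{He}_{n+1}=y\mathrm{He}_n-n\mathrm{He}_{n-1}$. Their zeros are real and interlace. The largest zero $\beta_n$ satisfies $\sqrt{n-1}\le\beta_n\le2\sqrt n$ and

$$\beta_n=2\sqrt n-an^{-1/6}+O(n^{-1/2}), \tag{3.1}$$

where $-a$ is the largest zero of $\mathrm{Ai}$. For this classical expansion see Gil, Segura, and Temme (2018, section 2.2.1), whose zeros are ours divided by $\sqrt2$. For $n\ge2$, put

$$k_n(y):=\frac{\mathrm{He}_n(y)}{\mathrm{He}_{n-1}(y)}\ \text{ if } y>\beta_n,\qquad k_n(y):=0\ \text{ otherwise},\qquad A_n(y):=\int_{-\infty}^yk_n(z)dz .$$

LEMMA 3.1. *The function $k_n$ is $n$-Lipschitz, and $(y-3\sqrt n)^+\le k_n(y)\le y^+$. Moreover,*

$$k_n'=k_n^2-yk_n+n\quad\text{on }(\beta_n,\infty), \tag{3.2}$$

$$k_n'(\beta_n+z)\ge n(1+z\sqrt n)^{-2},\qquad z>0, \tag{3.3}$$

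$$0\le A_n(y)-A_{n+1}(y)\lesssim1+y^+/\sqrt n,\qquad y\in\mathbb R. \tag{3.4}$$

*Proof.* Let $z_j$ be the zeros of $\mathrm{He}_{n-1}$. For $y>\beta_n$, the recurrences give (3.2) and

$$k_n(y)=y-\sum_j(y-z_j)^{-1},\qquad k_n'(y)=1+\sum_j(y-z_j)^{-2}.$$

The first sum is at most $\sqrt n$ when $y\ge3\sqrt n$, which gives the bounds on $k_n$. The derivative decreases from $k_n'(\beta_n+)=n$. This proves the Lipschitz property and shows that $\beta_n-z_j\ge n^{-1/2}$. Hence $\beta_n+z-z_j\le(\beta_n-z_j)(1+z\sqrt n)$, and (3.3) follows.

For $y\le\beta_{n+1}$ we have $A_{n+1}(y)=0$ and $0\le A_n(y)\le(\beta_{n+1}^2-\beta_n^2)/2=O(1)$. For $y\ge\beta_{n+1}$ we have $k_{n+1}=y-n/k_n$. Thus $k_n-k_{n+1}=k_n'/k_n\ge0$ there, and $k_n(\beta_{n+1})=n/\beta_{n+1}\gtrsim\sqrt n$. Integration gives (3.4). □

Define

$$\rho_n:=2n-2an^{1/3}+\tfrac{p+1}2\log n,\qquad\text{so that}\qquad e^{\rho_n}\asymp\beta_n^{p+1}e^{\beta_n^2/2}, \tag{3.5}$$

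by (3.1). For $n\ge3$ we have $1\le\rho_n-\rho_{n-1}\le c$.

From now on $N$ is a sufficiently large integer. Set

$$s_n:=\tfrac2p(\rho_N-\rho_n)\quad(2\le n\le N),\qquad s_1:=s_2+\log N .$$

We call $[s_n,s_{n-1})$ *stage $n$*, and write $n(s)=n$ on it. The stages run downward from $N$ to $2$. The two quantities that govern the problem are

$$\mathcal E_N:=\frac12\int_0^{s_1}n(s)ds=\frac1p\Big(N^2-\frac a2N^{4/3}\Big)+O(N), \tag{3.6}$$

$$\varepsilon_N:=N^{1-p/2}e^{-\rho_N}=N^{1/2-p}\exp(-2N+2aN^{1/3}). \tag{3.7}$$

Here (3.6) follows from $\rho_n-\rho_{n-1}=2-\frac{2a}3n^{-2/3}+O(1/n)$.

Given a stopping time $t_0<T$ of $B$, introduce

$$\tau(s):=(T-t_0)e^{-s},\qquad t(s):=T-\tau(s),\qquad y(s):=B(t(s))/\sqrt{\tau(s)} .$$

Then $dy=\frac12y\,ds+d\tilde B$, where $d\tilde B=\tau^{-1/2}dB$ defines a Brownian motion in the time $s$, independent of $\mathcal F(t_0)$. With $\eta:=(T-t_0)^{p/2}e^{-\rho_N}$, we have

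$$\tau(s_n)^{p/2}=\eta e^{\rho_n},\qquad 2\le n\le N. \tag{3.8}$$

Write $k(s):=k_{n(s)}(y(s))$ and

$$H(s):=\exp\Big(-\int_0^sk\,d\tilde B-\frac12\int_0^sk^2ds'\Big),\qquad 0\le s\le s_1.$$

Since $0\le k\le y^+$, this is a martingale by the Beneš criterion (Karatzas and Shreve (1991), Corollary 3.5.16), applied conditionally on $\mathcal F(t_0)$. As a change of measure, it gives $B$ the drift $-k/\sqrt\tau$.

LEMMA 3.2. *For $s_n\le s\le s_{n-1}$,*

$$\log H(s)=A_N(y(0))-A_n(y(s))+\sum_{j=n}^{N-1}(A_j-A_{j+1})(y(s_j))+\frac12\int_0^sn(s')1_{\{y(s')>\beta_{n(s')}\}}ds' .$$

*Proof.* The function $A_j$ has a Lipschitz derivative. In stage $j$, Itô's rule and (3.2) give

$$dA_j(y)=k\,d\tilde B+\tfrac12\big(k^2+j1_{\{y>\beta_j\}}\big)ds.$$

Sum over the stages. □

We first construct the dual variable.

PROPOSITION 3.3. *There is a process $\nu\ge0$, progressively measurable for the filtration of $B$, such that $Z:=\exp(-\int_0^T\nu\,dB-\frac12\int_0^T\nu^2dt)$ is the density of a probability measure $Q\sim\mathbb P$ with*

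$$E^QZ\le e^{\mathcal E_N+O(N)},\qquad E^Qh(B(T))\ge1-M(0)-c_1\varepsilon_N. \tag{3.9}$$

*Proof.* Take $t_0:=\inf\{t:N(T-t)\le1+B(t)^2\}$. For large $N$ we have $N(T-t_0)=1+B(t_0)^2$. Therefore

$$|y(0)|\le\sqrt N,\qquad N\,\mathbb E\eta\lesssim\varepsilon_N. \tag{3.10}$$

Let $\nu=0$ before $t_0$, and $\nu=k/\sqrt\tau$ from $t_0$ to $t(s_1)$. On the remaining interval, let $\nu=4\sqrt{N/\tau(s_1)}$ on the event $\Lambda:=\{y(s_1)>-4\sqrt N\}$, and $\nu=0$ off it. Then $\mathbb EZ=1$, and $Q=\mathbb P$ on $\mathcal F(t_0)$.

*Step 1: the size of the density.* Under $Q$ we have $dy=(\frac12y-k)ds+d\tilde B^Q$ for a Brownian motion $\tilde B^Q$. By Lemma 3.1 the drift is at most $-\frac12y+3\sqrt{n(s)}$. Put $U(s):=\int_0^se^{-(s-s')/2}d\tilde B^Q(s')$. This is a centered Gaussian process with variance at most one, independent of $\mathcal F(t_0)$. Since $n(s')\le n(s)+1+p(s-s')/2$ for $s'\le s$,

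$$y(s)\le e^{-s/2}\sqrt N+3\int_0^se^{-(s-s')/2}\sqrt{n(s')}\,ds'+U(s)\le c\sqrt{n(s)}+U(s). \tag{3.11}$$

Lemma 3.2, (3.4), and $A_N(y(0))\le N/2$ now yield

$$\log H(s_1)\le\mathcal E_N+cN+c\sum_{j=2}^{N-1}|U(s_j)| .$$

We have $|U(s_j)|\le e^{-1/p}|U(s_{j+1})|+|\xi_j|$, with independent centered normal variables $\xi_j$ of variance at most one. Thus $\sum|U(s_j)|\lesssim\sum|\xi_j|$, and $E^QH(s_1)\le e^{\mathcal E_N+O(N)}$. The last factor $Z/H(s_1)$ has conditional $Q$-mean at most $e^{16N}$. This proves the first inequality in (3.9).

*Step 2: the cost of the drift up to $t(s_1)$.* Since $M$ is bounded, localization gives

$$E^QM(t(s_1))-M(0)=E^Q\int_0^{s_1}\sqrt\tau\,\psi\,k\,ds . \tag{3.12}$$

In stage $n$ the integrand vanishes unless $y=\beta_n+z$ with $z>0$. In that case $k\le nz$, and Lemma 2.2, (3.5), (3.8), and (3.3) give

$$\sqrt\tau\,\psi\,k\lesssim\eta\,n\,\beta_nz\,e^{-\beta_nz}\lesssim\frac{\eta\,n}{(1+z\sqrt n)^4}\le\frac\eta n\,k_n'(y)^2 .$$

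Differentiating (3.2) gives $k_n''+(y-2k_n)k_n'=-k_n$. The function $k_n^2$ has a locally Lipschitz derivative, so during stage $n$,

$$d\,k_n(y)^2=\big(k_n'(y)^2-k_n(y)^2\big)ds+2k_n(y)k_n'(y)\,d\tilde B^Q .$$

By (3.11), $E^Q[k_n(y)^2\mid\mathcal F(t_0)]\lesssim n$ throughout the stage, endpoints included. Since $k_n'\le n$, the stochastic integral has conditional mean zero. Hence

$$E^Q\Big[\int_{s_n}^{s_{n-1}}k_n'(y)^2ds\,\Big|\,\mathcal F(t_0)\Big]\lesssim n(1+s_{n-1}-s_n).$$

Summing over the stages and using $s_1=O(N)$, we find that (3.12) is $O(N\,\mathbb E\eta)=O(\varepsilon_N)$.

*Step 3: the last interval.* Under $Q$,

$$B(T)/\sqrt{\tau(s_1)}=y(s_1)-4\sqrt N\,1_\Lambda+\xi,$$

with $\xi$ standard normal and independent of the past. By (3.11),

$$Q[B(T)>0]\le Q[c+U(s_1)+\xi>4\sqrt N]+Q[\xi>4\sqrt N]\le e^{-3N}=o(\varepsilon_N).$$

Off $\Lambda$, the conditional mean of $f(B(T))$ given $\mathcal F(t(s_1))$ is $M(t(s_1))$. On $\Lambda$ we have $B(T)\ge-\sqrt{\tau(s_1)}(8\sqrt N+|\xi|)$, so that mean is at most $c(N\tau(s_1))^{p/2}=c\eta e^{\rho_2}$. Since $1-h(w)\le f(w)+1_{\{w>0\}}$, the second inequality in (3.9) follows. □

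We next construct a hedge that matches this dual variable.

PROPOSITION 3.4. *There is $c_2\in(0,1]$ such that, for every large $N$, some admissible relative wealth $R$ satisfies*

$$R(0)\le1-M(0)-c_2\varepsilon_N,\qquad \mathbb P[Y>0]\le e^{-\mathcal E_N+O(N)} .$$

*Proof.* This time take $t_0:=T-1/N$, so that $\eta=\varepsilon_N/N$. The function $m$ decreases in its second argument. By Lemma 2.2, (3.5), and (3.8), there is $c_3>0$ such that, in every stage $n\ge3$,

$$y\le\beta_n\ \Longrightarrow\ M>\zeta:=c_3\eta,\qquad\qquad y\le\sqrt n\ \Longrightarrow\ M\gtrsim\eta e^n. \tag{3.13}$$

*Step 1: the strategy.* We specify $D:=1-R$. Up to $t_0$, let

$$D(t):=\mathbb E[M(t_0)\vee\varepsilon_N\mid\mathcal F(t)].$$

From $t_0$ until the first time $t_1\ge t_0$ at which $D=M$, let

$$dD=\tfrac12(1-\zeta/M)^+dM. \tag{3.14}$$

After $t_1$, let $D=M$. We put $t_1=\infty$ if the two processes never meet on $[t_0,T]$.

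The capital saved is $D(0)-M(0)=\mathbb E(\varepsilon_N-M(t_0))^+$. On $\{B(t_0)\ge3\}$ we have $M(t_0)\le e^{-9N/2}\le\varepsilon_N/2$. The probability of this event is bounded below, so the saving is at least $c_2\varepsilon_N$.

Put $\Xi(z):=\int_0^z(1-\zeta/z')^+dz'\in[0,z]$ and

$$\Theta(t):=\int_{t_0}^t1_{\{M>\zeta\}}M^{-2}d\langle M\rangle .$$

If $t_1>t_0$, then $D(t_0)=\varepsilon_N$. For $t_0\le t\le t_1\wedge T$, Itô's rule then gives

$$M(t)\le D(t)=\varepsilon_N+\tfrac12\big[\Xi(M(t))-\Xi(M(t_0))\big]-\tfrac\zeta4\Theta(t)\le\varepsilon_N+\tfrac12M(t)-\tfrac\zeta4\Theta(t).$$

Consequently, on that interval,

$$M\le D\le2\varepsilon_N,\qquad\Theta\le4N/c_3 . \tag{3.15}$$

There $R\ge3/4$, and the exposure $\frac12(1-\zeta/M)^+\psi\,\mathbf e$ belongs to $\frac12\Gamma$. Before $t_0$ and after $t_1$, admissibility follows from (2.4). Thus $R$ is admissible.

*Step 2: the losing paths.* Let $F:=\{Y>0\}$, $n_0:=\lceil\sqrt N\rceil$, and $\bar s:=s_{n_0}$. On $F$ we have $t_1=\infty$, because $1-M$ superreplicates. Thus (3.15) holds on $[t_0,T]$, and $1-h(B(T))<D(T)\le2\varepsilon_N$. Assumption 2.1(ii) gives $|B(T)|^p\lesssim\varepsilon_N$, whereas $\tau(\bar s)^{p/2}=\varepsilon_Ne^{\rho_{n_0}}/N$. Therefore

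$$B(T)\le\sqrt{\tau(\bar s)}\quad\text{on }F. \tag{3.16}$$

On $F$ we also have $M\le2N\eta$, so the second implication in (3.13) forces $y(s)>\sqrt{n(s)}$ for all $s<\bar s$. By Lemma 2.2, $M^{-2}d\langle M\rangle\ge y^2ds\ge n(s)ds$ for these $s$. The first implication in (3.13) and (3.15) now give

$$\int_0^{\bar s}n(s)1_{\{y(s)\le\beta_{n(s)}\}}ds\le4N/c_3 .$$

The integral of $n(\cdot)$ over $[\bar s-\sqrt N,s_1]$ is $O(N)$, since the integrand and the length are both $O(\sqrt N)$. Lemma 3.2, (3.4), and $0\le A_n(y)\le y^2/2$ therefore imply that, on $F$,

$$\log H(s)\ge\mathcal E_N-\tfrac12y(s)^2-c_4N,\qquad \bar s-\sqrt N\le s\le\bar s. \tag{3.17}$$

*Step 3: their probability.* Write $\bar y:=y(\bar s)$, so that $\bar y\ge1$ on $F$. Given $\mathcal F(t(\bar s))$, and on $\{\bar y\ge1\}$, the inequality in (3.16) has probability at most $e^{-(\bar y-1)^2/2}$.

If $\bar y>2N/\sqrt p$, this is at most $e^{-\mathcal E_N}$. If $1\le\bar y\le2N/\sqrt p$ and (3.17) holds at $\bar s$, it is at most

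$$e^{\bar y}e^{-\bar y^2/2}\le H(\bar s)e^{-\mathcal E_N+O(N)}.$$

Taking expectations and using $\mathbb EH(\bar s)=1$ completes the proof. □

We can now prove the main result.

THEOREM 3.5. *Let Assumption* 2.1 *hold, and let $\chi=0$, as is the case when $d=1$. Then $C(0)=x_0$, and, as $L=\log(1/\varepsilon)\to\infty$,*

$$-\log V(C(0)-\varepsilon)=\frac1{4p}\Big[L^2+3\cdot2^{-1/3}aL^{4/3}-(2p-1)L\log L\Big]+O(L). \tag{3.18}$$

*The capital $x(\ell):=\inf\{x:V(x)\le\ell\}$ satisfies* (1.2). *Both formulas remain true if $V(x)$ is replaced by the minimal shortfall probability $\inf P[X(T)<C]$.*

*Proof.* Under the measure $Q$ of Proposition 3.3, $\mathbb W$ has drift $-\nu\mathbf e$. Since $\chi=0$, we have $\mathbf e'\gamma\ge0$ on $\Gamma$. By (2.1), every admissible $R$ is a nonnegative local $Q$-supermartingale, and so $E^QR(T)\le R(0)$. If

$$R(0)\le1-M(0)-(c_1+1)\varepsilon_N, \tag{3.19}$$

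then (3.9) gives $E^QY\ge\varepsilon_N$. By the Cauchy–Schwarz inequality,

$$\varepsilon_N^2\le\mathbb EZ^2\,\mathbb EY^2\le E^QZ\cdot\mathbb EY,$$

and hence $\mathbb EY\ge e^{-\mathcal E_N-O(N)}$.

As $\mathcal E_N=O(N^2)$, Lemma 2.3 transfers this bound and that of Proposition 3.4 to the original problem:

$$V\big(x_0-(c_1+1)G(0)\varepsilon_N\big)\ge e^{-\mathcal E_N-O(N)},\qquad V\big(x_0-c_2G(0)\varepsilon_N\big)\le e^{-\mathcal E_N+O(N)} .$$

The same bounds hold for the shortfall probability, by the case $\Phi=1$ of that lemma and $Y\le1_{\{Y>0\}}$. In particular $V(x)>0$ for all $x<x_0$, so $C(0)=x_0$.

We have $\varepsilon_{N+1}/\varepsilon_N\to e^{-2}$ and $\mathcal E_{N+1}-\mathcal E_N=O(N)$. Shifting $N$ by a bounded amount and using monotonicity, we obtain

$$-\log V(C(0)-\varepsilon)=\mathcal E_N+O(N)\qquad\text{whenever }\varepsilon\asymp\varepsilon_N .$$

By (3.7), $\varepsilon\asymp\varepsilon_N$ means

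$$N=\tfrac12L+a(L/2)^{1/3}-\tfrac{2p-1}4\log L+O(1).$$

Substitution into (3.6) gives (3.18).

Finally, $\sqrt{p\,\mathcal E_N+O(N)}=N-\frac a4N^{1/3}+O(1)$. The level $\ell$ is therefore crossed at $N=\lambda+\frac a4\lambda^{1/3}+O(1)$, and (3.7) gives (1.2). □

The next example, a call when borrowing is forbidden, is used in Cvitanić (2000) to motivate (1.1). It falls outside Assumption 2.1 because the peak is at infinity. The order $L^2$ survives, but its coefficient now depends on the model.

*Example* 3.6. Let $d=1$, $K=(-\infty,1]$, and $C=(S_1(T)-q)^+$, so that $C(0)=S_1(0)$. Then

$$-\log V\big((1-\varepsilon)S_1(0)\big)\sim\frac{L^2}{2\sigma_1^2T}.$$

To see this, take $G=S_1$, so that $Y=((1-q/S_1(T))^+-R(T))^+$. Holding $1-\varepsilon$ shares fails only if $S_1(T)>q/\varepsilon$. This event has $\mathbb P$-probability $\exp(-L^2/(2\sigma_1^2T)+O(L))$.

Conversely, let $Q$ add the drift $(L+c)/T$ to $\log S_1$, with $c$ so large that $E^Q[q/S_1(T)]\le\varepsilon/2$. Every admissible $R$ is a $Q$-supermartingale, so $E^QY\ge\varepsilon/2$. Under $Q$, $\log(dQ/d\mathbb P)$ is normal, with mean $(L+c)^2/(2\sigma_1^2T)$ and standard deviation $O(L)$. Outside an event of $Q$-probability $\varepsilon/4$, it exceeds its mean by at most $O(L^{3/2})$. Hence $\mathbb EY\ge\exp(-L^2/(2\sigma_1^2T)-O(L^{3/2}))$. Now apply Lemma 2.3 with $N=\lceil L\rceil$.

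*Remark* 3.7. Under the assumptions of Theorem 3.5, suppose that the agent replaces $g$ by another payoff and face-lifts it. Then $R(T)=\phi(B(T))$ with $\phi$ nondecreasing. If $R(0)\le1-M(0)-\varepsilon$, we get

$$\varepsilon\le\mathbb E\big[h(B(T)\wedge0)-\phi(B(T))\big]\le\mathbb EY+(1-\phi(0))^+ .$$

Either $\mathbb EY\ge\varepsilon/2$, or $h-\phi\ge\varepsilon/4$ on an interval $[-c\varepsilon^{1/p},0]$. In both cases $\mathbb EY\gtrsim\varepsilon^{1+1/p}$. By Lemma 2.3, the expected loss of every such hedge is at least $\varepsilon^{1+1/p+o(1)}$.

## 4. Markets with substitute stocks

When $\chi>0$, the agent can imitate the forbidden position at the cost of some independent noise. This turns out to be useful on the losing paths of section 3.

THEOREM 4.1. *Let Assumption* 2.1 *hold with $p\ge1$, and let $0<\chi<1$. Put $J:=(1-\chi^2)^{-1}$. Then $C(0)=x_0$ and*

$$-\log V(C(0)-\varepsilon)\sim\frac J{4p}\log^2(1/\varepsilon),\qquad\varepsilon\downarrow0. \tag{4.1}$$

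*Proof. Lower bound on the loss.* Let $\gamma_0$ be the projection of $-\mathbf e$ onto the closed convex cone generated by $\Gamma$. Then $\|\gamma_0\|=\chi$, and $\mathbf v:=J(\mathbf e+\gamma_0)$ satisfies

$$\mathbf v'\gamma\ge0\ \text{ on }\Gamma,\qquad\mathbf v'\mathbf e=1,\qquad\|\mathbf v\|^2=J .$$

Take $\nu$ and $Z$ from Proposition 3.3. Put $I:=\int_0^T\nu^2dt$ and $Z^*:=\exp(-\int_0^T\nu\mathbf v'd\mathbb W-JI/2)$. The part of $\mathbb W$ orthogonal to $\mathbf e$ is independent of $B$, so $\mathbb E[Z^*\mid B]=Z$. Thus $Z^*$ defines a probability measure $Q^*$ under which $B$ has the same law as under $Q$. Every admissible $R$ is a $Q^*$-supermartingale, so (3.19) implies $E^{Q^*}Y\ge\varepsilon_N$.

Under $Q^*$ we can write $\log Z=I/2-\Delta$ and $\log Z^*=JI/2+\Delta^*$. Here $\Delta$ and $\Delta^*$ are terminal values of continuous local martingales with quadratic variations $I$ and $JI$. Apply Markov's inequality to $Z$ and to the stochastic exponentials of $N^{-1/2}$ times these local martingales. Outside an event of $Q^*$-probability at most $3e^{-3N}$, we get

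$$\log Z\le\mathcal E_N+O(N),\qquad\Delta\le\frac I{2\sqrt N}+3N^{3/2},\qquad\Delta^*\le\frac{JI}{2\sqrt N}+3N^{3/2}.$$

These imply $I/2\le\mathcal E_N+O(N^{3/2})$, and then $\log Z^*\le J\mathcal E_N+O(N^{3/2})$. Hence, under (3.19),

$$\mathbb EY\ge(\varepsilon_N-3e^{-3N})\exp\big(-J\mathcal E_N-O(N^{3/2})\big). \tag{4.2}$$

*Upper bound on the loss.* Fix $0<\alpha<J-1$. By (2.3), some positive multiple of an element of $\Gamma$ has the form $\gamma=-\alpha\mathbf e+\gamma_\perp$, with $\gamma_\perp\perp\mathbf e$ and $\|\gamma_\perp\|^2<\alpha$. Fix $\mu>0$ such that $\|\gamma_\perp\|^2+\mu\|\gamma\|^2\le\alpha$.

Use the notation of Proposition 3.4, and now let $\nu:=k/\sqrt\tau$ and $I(s):=\int_0^sk^2ds'$. Define

$$\Pi(s):=\exp\Big(\mu\int_{t_0}^{t(s)}\nu\gamma'd\mathbb W-\frac12\mu^2\|\gamma\|^2I(s)\Big).$$

For any $B$-measurable time $s\le\bar s$, Gaussian integration gives

$$\mathbb E[\Pi(s)^{-1/\mu}\mid B]=H(s)^{-\alpha}\exp\Big(\tfrac12\big(\|\gamma_\perp\|^2+\mu\|\gamma\|^2-\alpha\big)I(s)\Big)\le H(s)^{-\alpha}. \tag{4.3}$$

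Add to $R$ a side account, equal to $c_2\varepsilon_N/2$ until $t_0$ and to $c_2\varepsilon_N\Pi/2$ afterward. Freeze its value as soon as $t=t_1$, or $s=\bar s$, or $y\ge N^{5/4}$, or the account reaches $2\varepsilon_N$. The combined strategy still saves at least $c_2\varepsilon_N/2$.

Since $p\ge1$, we have $\sqrt{\tau(\bar s)}\ge\tau(\bar s)^{p/2}=\varepsilon_Ne^{\rho_{n_0}}/N$. The exposure of the side account is therefore $z\gamma$, with

$$0\le z\le2\mu N^{9/4}e^{-\rho_{n_0}}\longrightarrow0 .$$

For large $N$ it belongs to $\frac14\Gamma$. While the account is active, $R\ge3/4$ and the exposure of $R$ belongs to $\frac12\Gamma$. As $\Gamma$ is convex and contains zero, the combined strategy is admissible.

By (3.15), the shortfall of $R$ never exceeds $2\varepsilon_N$. The combined strategy can thus fail only on $F$, and only if the side account never reaches $2\varepsilon_N$. We discard two events of probability at most $e^{-cN^{9/4}}$.

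- The first is the part of $F$ on which $y\ge N^{5/4}$ at some time in $[0,\bar s]$. By (3.16) and the strong Markov property, its probability is at most $e^{-(N^{5/4}-1)^2/2}$.
- The second is the event that $N^{7/8}<y<N^{5/4}$ throughout $[\bar s-\sqrt N,\bar s]$. On it, the increment of $\tilde B$ over this interval is at most $N^{5/4}-\frac12N^{11/8}$, while its variance is $\sqrt N$.

On the remaining failures the side account runs until $\bar s$, so $\Pi\le4/c_2$ on $[0,\bar s]$. Also, $0<y\le N^{7/8}$ somewhere in $[\bar s-\sqrt N,\bar s]$. By (3.17), the first time $\hat s$ at which $H$ reaches $H_*:=\exp(\mathcal E_N-N^{7/4})$ then satisfies $\hat s\le\bar s$. Using (4.3) and Doob's inequality,

$$\mathbb P[\hat s\le\bar s,\ \Pi(\hat s)\le4/c_2]\le(4/c_2)^{1/\mu}H_*^{-\alpha}\,\mathbb P[\hat s\le\bar s]\le(4/c_2)^{1/\mu}H_*^{-1-\alpha}.$$

The failure probability is therefore at most $\exp(-(1+\alpha+o(1))\mathcal E_N)$.

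Transfer this bound and (4.2) by Lemma 2.3, and choose $N$ as in the proof of Theorem 3.5. Then $C(0)=x_0$ and $\mathcal E_N\sim L^2/(4p)$. Letting $\alpha\uparrow J-1$ proves (4.1). □

*Example* 4.2. Consider a call on the first stock under the borrowing limit $K=\{\pi:\pi'\mathbf 1\le u\}$, where $u>1$ and $\mathbf 1=(1,\dots,1)'$. Then $\Gamma=\{\gamma:\mathbf v'\gamma\ge0\}$ with $\mathbf v=-\sigma_1\sigma^{-1}\mathbf 1$, and $\mathbf v'\mathbf e=1$. Hence

$$J=\sigma_1^2\,\mathbf 1'(\sigma\sigma')^{-1}\mathbf 1 .$$

This is the variance rate of the first stock divided by that of the minimum-variance stock portfolio. For $d$ uncorrelated stocks of equal volatility, $J=d$, even if the added stocks carry no risk premium.

## 5. Dynamic measures of risk

Let $\mathcal P$ be a nonempty family of possible real-world measures, obtained from $P$ by Girsanov transformations whose kernels have a common bound. Following Cvitanić and Karatzas (1999) and Cvitanić (2000), consider

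$$\underline V(x):=\sup_{P'\in\mathcal P}\inf E^{P'}\big[e^{-rT}(C-X(T))^+\big],\qquad\overline V(x):=\inf\sup_{P'\in\mathcal P}E^{P'}\big[e^{-rT}(C-X(T))^+\big],$$

with the infima taken as in (1.1).

THEOREM 5.1. *Under the assumptions of Theorem* 3.5, *both $\underline V$ and $\overline V$ satisfy* (3.18). *Under those of Theorem* 4.1, *both satisfy* (4.1).

*Proof.* The measure $\mathbb P$ and the strategies constructed above do not depend on the choice of $P'\in\mathcal P$. Lemma 2.3 holds for all such $P'$ with one constant. Our strategies therefore give the required upper bounds on $\overline V$, and the lower bounds on $\mathbb EY$ give the required lower bounds on $\underline V$. Since $\underline V\le\overline V$, the result follows. □

This contrasts with Theorem 4.1 of Cvitanić (2000). There the market is incomplete, the margin requirement is relaxed, and $\mathcal P$ contains all martingale measures with bounded kernels, with no common bound. The value is then the whole deficit $C(0)-x$. In the setting of Theorem 5.1, it is smaller than every power of the deficit as the deficit tends to zero.
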